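# Hybrid Conjugate Gradient Methods Updated by a Hybrid Secant Equation: Convergence Guarantees Require Ellipsoidal Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaie-Kafaki and Mahdavi-Amiri studied convex combinations of the Hestenes–Stiefel and Dai–Yuan parameters, and suggested updating both parameters by a hybrid secant equation that uses function values. We determine the $C^\infty$ uniformly convex functions of $n\ge2$ variables on which the updated family, without truncation or restarts, is guaranteed to converge. Here the guarantee covers all hybridization parameters, all strong Wolfe steplengths and all initial descent directions, as long as the directions are descent directions. It holds if and only if the function is a nonlinear scaling of a quadratic. Every other function is a counterexample, however small the line search tolerance. The proof uses the geodesic flow on the level sets and the classification of ancient solutions of the affine normal flow. In two variables, we also construct an open set of nearly isotropic problems on which members of the family close to its Dai–Yuan end fail from the steepest descent start. There the line search keeps the previous step norm when it is acceptable, and is exact otherwise.

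**Keywords:** unconstrained optimization, conjugate gradient method, secant equation, global convergence, counterexample.

**AMS Subject Classification:** 65K05; 90C53; 49M37.

## 1 Introduction

Conjugate gradient (CG) methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ while storing only a few vectors. Their iterations are

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.1}$$

where $g_k=\nabla f(x_k)$, and usually $d_0=-g_0$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. The steplength $\alpha_k>0$ is required to satisfy the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{1.2}$$

Throughout, $0<\delta<1/2$ and $\delta<\sigma<1$.

The parameters of Hestenes–Stiefel (HS) and Dai–Yuan (DY) are

$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

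Following Andrei [1], Babaie-Kafaki and Mahdavi-Amiri [3] used $(1-\theta_k)\beta_k^{HS}+\theta_k\beta_k^{DY}$ with $\theta_k\in[0,1]$. They computed $\theta_k$ from the hybrid secant equation of [2], which joins the equations of Yuan [19] and Wei et al. [17]. For uniformly convex $f$, Theorem 4 of [3] gives convergence for arbitrary $\theta_k\in[0,1]$, under (1.2), the descent condition, and the hypothesis

$$\|g_{k+1}\|^2\le\xi\|s_k\|\quad\text{for some constant }\xi.\tag{1.3}$$

In this setting $s_k\to0$, so (1.3) forces convergence for any CG parameter. The real question is what happens without it. The argument of Dai and Yuan [7, 8] shows that it can be deleted from that theorem.

The conclusions of [3] propose a further step: to update $\beta_k^{HS}$ and $\beta_k^{DY}$ themselves, either by the hybrid secant equation or by a truncated form of it in the manner of [13]. The untruncated equation is attractive because it reduces the leading error of the curvature estimate along $s_k$ by one third [17]. We ask how much of the convergence theory survives this step.

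Some CG parameters using function values are known to be safe. The closest result is that of Yabe and Sakaiwa [18], who proved convergence of a DY method with a truncated secant correction; see also Iiduka and Narushima [11]. On the negative side, Powell [16] showed that the HS method can fail on a nonconvex function, and Diao [9] obtained nonconvex examples for arbitrary strong Wolfe constants. Dai and Yuan showed that the conjugate descent method can fail through rapid growth of its directions (see [10]). Recently, Liu et al. [14] constructed uniformly convex functions with Hölder continuous Hessians on which the DFP method fails. In these examples the objective is chosen to suit a failing sequence.

Our main result instead starts from an arbitrary $C^\infty$ uniformly convex function of $n\ge2$ variables. Unless its level sets are concentric homothetic ellipsoids, the untruncated update with $\theta_k=1$ fails on it, for some starting point, initial descent direction and strong Wolfe steplengths. Conversely, on the exceptional functions the whole family converges whenever it generates descent directions. These functions are the nonlinear scalings of quadratics, which are familiar from the design of CG methods [5]. We know of no earlier classification of this kind for a CG method.

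The classification allows any initial descent direction, as do the convergence proofs of [3]. We therefore also give a planar example with $d_0=-g_0$ and the trial steplength $\|s_{k-1}\|/\|d_k\|$ of [3], completed by exact minimization. This example is stable under perturbation of the problem. Our negative results concern the update proposed in [3], not the two methods tested there.

Section 2 defines the family and derives its basic recurrences. Section 3 proves the classification, Section 4 constructs the example, and Section 5 concludes.

## 2 A Family of Hybrid CG Methods

Here, we define the updated parameters and describe one iteration in variables that do not depend on the length of $d_k$.

The hybrid secant equation is $B_{k+1}s_k=z_k$, where

$$z_k=y_k+t\frac{\eta_k}{s_k^Tu_k}u_k,\qquad u_k=(1-\lambda_k)y_k+\lambda_ks_k,\qquad\lambda_k\in[0,1],$$

$$\eta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}),$$

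and $t=1$. We allow any fixed $t\ge0$, so that the equation of Zhang and Xu [20] is covered by $t=3$. No formula for the update is displayed in [3]. We take it in the usual sense of replacing $y_k$ by $z_k$:

$$\beta_k=(1-\theta_k)\frac{g_{k+1}^Tz_k}{d_k^Tz_k}+\theta_k\frac{\|g_{k+1}\|^2}{d_k^Tz_k},\qquad\theta_k\in[0,1].\tag{2.1}$$

For $t=0$ this is the family of [3]. The *truncated form* uses $\max\{\eta_k,0\}$ in place of $\eta_k$. When $\theta_k=1$, the parameter does not depend on $\lambda_k$.

For a descent direction $d_k$, put

$$p_k=\frac{d_k}{\|d_k\|},\qquad h_k=\|s_k\|,\qquad a_k=-g_k^Tp_k,\qquad v_k=\frac{p_k}{a_k},$$

$$m_k=v_k^Ty_k,\qquad \nu_k=\frac{t\eta_k}{a_kh_k},\qquad \chi_k=\theta_k+(1-\theta_k)\frac{g_{k+1}^Tz_k}{\|g_{k+1}\|^2}.$$

Conditions (1.2) become

$$f_k-f_{k+1}\ge\delta a_kh_k,\qquad|m_k-1|\le\sigma,\tag{2.2}$$

and the line search is exact when $m_k=1$. Let $\nabla^jf(x)[p]^j$ denote the $j$th derivative of $f$ at $x$ in the direction $p$. Then

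$$m_ka_k=H_kh_k,\qquad H_k=\int_0^1\nabla^2f(x_k+us_k)[p_k]^2\,du,\tag{2.3}$$

and integration by parts gives

$$\eta_k=h_k^2\int_0^1(2u-1)\nabla^2f(x_k+us_k)[p_k]^2du=h_k^3\int_0^1u(1-u)\nabla^3f(x_k+us_k)[p_k]^3du.\tag{2.4}$$

**Lemma 1.** *Suppose that $d_k$ is a descent direction, $g_{k+1}\neq0$ and $m_k+\nu_k\ne0$. Set $D_k=\chi_k+(1-\chi_k)m_k+\nu_k$. Then*

$$-g_{k+1}^Td_{k+1}=\frac{D_k}{m_k+\nu_k}\|g_{k+1}\|^2.\tag{2.5}$$

*If this number is positive, then with $R_k=\chi_k/D_k$ we have*

$$v_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+R_k\Big(v_k-(m_k-1)\frac{g_{k+1}}{\|g_{k+1}\|^2}\Big),\tag{2.6}$$

$$\frac1{a_{k+1}^2}=\frac{R_k^2}{a_k^2}+\frac{1-R_k^2(m_k-1)^2}{\|g_{k+1}\|^2}.\tag{2.7}$$

*Proof.* Since $v_k^Tz_k=m_k+\nu_k$,

$$d_{k+1}=-g_{k+1}+\frac{\chi_k\|g_{k+1}\|^2}{m_k+\nu_k}v_k.$$

Using $g_{k+1}^Tv_k=m_k-1$, we get (2.5). Dividing $d_{k+1}$ by (2.5), and separating the components parallel and orthogonal to $g_{k+1}$, gives (2.6). Taking squared norms gives (2.7). $\square$

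When $p_k$ is not parallel to $g_k$, let $q_k$ be its normalized component orthogonal to $g_k$. The next lemma treats directions that are almost tangent to the level set. We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Lemma 2.** *Let $f$ be $C^3$ on an open convex set containing $x_k$ and $x_{k+1}$, on which its first three derivatives are bounded and its Hessian is uniformly positive definite. Suppose that $\|g_k\|\ge\bar\gamma>0$, $|m_k-1|\le\sigma$, and $1-\theta_k\le\Delta h_k$ with $0\le\Delta\le1$. There is $\bar a>0$ such that, if $0<a_k\le\bar a$, then $d_{k+1}$ is defined, $R_k=1+O(h_k)$, and*

$$g_{k+1}^Td_{k+1}\le-\tfrac13\|g_{k+1}\|^2,\tag{2.8}$$

$$a_{k+1}=a_k+t\eta_k/h_k+O\big(h_k^2(h_k+\Delta)\big),\tag{2.9}$$

$$x_{k+1}=x_k+h_kq_k+O(h_k^2),\qquad q_{k+1}=q_k-h_k\frac{\nabla^2f(x_k)[q_k]^2}{\|g_k\|^2}g_k+O(h_k^2).\tag{2.10}$$

*The number $\bar a$ and the implied constants depend only on $t,\sigma,\bar\gamma$ and the bounds on $f$.*

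*Proof.* By (2.3) and (2.4), $h_k\asymp a_k$, $\eta_k=O(h_k^3)$ and $\nu_k=O(h_k)$. Also, $u_k=O(h_k)$ and $s_k^Tu_k\asymp h_k^2$, so $z_k=O(h_k)$. Hence

$$1-\chi_k=O(\Delta h_k),\qquad D_k=1+O(h_k),\qquad R_k^{-1}=1+\nu_k+O(\Delta h_k).$$

Now (2.5) gives (2.8). Equation (2.7) gives $a_{k+1}=R_k^{-1}a_k(1+O(a_k^2))$, and (2.9) follows.

Next, $p_k=q_k-a_kg_k/\|g_k\|^2+O(a_k^2)$, which gives the first part of (2.10). By (2.6), $q_{k+1}$ is the normalization of

$$p_k-(m_k-1)a_k\frac{g_{k+1}}{\|g_{k+1}\|^2}=q_k-m_ka_k\frac{g_k}{\|g_k\|^2}+O(h_k^2).$$

This vector has norm $1+O(h_k^2)$, and (2.3) completes the proof. $\square$

## 3 Convergence Analysis

Here, after some definitions and two known theorems, we identify the quantity that controls $a_k$. We then prove sufficient conditions for convergence, and the classification.

**Assumption 1.** We have $n\ge2$, $f\in C^\infty(\mathbb R^n)$, and $\nabla^2f(x)\succeq\mu I$ for some $\mu>0$ and all $x$. The minimizer is denoted by $x^*$.

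**Definition 1.** A *run* is an infinite sequence generated by (1.1) and (2.1), from any $x_0$ and $d_0$, such that $g_k^Td_k<0$, $d_k^Tz_k\ne0$ and (1.2) hold for all $k\ge0$. It *converges* if $x_k\to x^*$.

Since $f_k$ decreases, a run either converges or satisfies $\inf_k\|g_k\|>0$.

**Definition 2.** The function $f$ is *ellipsoidal* if $f(x)=\varphi\big((x-x^*)^TA(x-x^*)\big)$ for a symmetric positive definite matrix $A$ and an increasing function $\varphi$.

We use the following results from geometry and ergodic theory.

**Theorem 1.** [6, 12] *Suppose that a smooth family of closed plane curves, bounding convex sets and having curvature $\kappa>0$, moves with inward normal velocity $\kappa^{1/3}$ for all times in $(-\infty,0)$. Then the curves are concentric homothetic ellipses.*

**Theorem 2** (Oseledets–Pesin; see [4]). *Let $T$ be a smooth diffeomorphism of a Riemannian manifold, preserving a compactly supported probability measure. For almost every point $Z$, the following holds. Let $A_{j,i}$ be the derivative of $T^{j-i}$ at $T^iZ$. There are complementary projections $\Pi_i^-,\Pi_i^+$ of the tangent space at $T^iZ$, and $\mu_0>0$, such that for every $\varepsilon>0$ and some $C_\varepsilon$,*

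$$\|A_{j,i}\Pi_i^-\|\le C_\varepsilon e^{\varepsilon i-\mu_0(j-i)}\quad(0\le i\le j),\qquad\|A_{j,i}\Pi_i^+\|\le C_\varepsilon e^{\varepsilon i}\quad(0\le j\le i).$$

The two projections correspond to the negative and the nonnegative Lyapunov exponents. Either may be zero, and no hyperbolicity is assumed.

Consider the manifold

$$M=\{(x,q)\in\mathbb R^{2n}:\ x\ne x^*,\ \|q\|=1,\ q^T\nabla f(x)=0\},$$

and on it the flow $\Psi^l$ of the equations

$$x'=q,\qquad q'=-\frac{\nabla^2f(x)[q]^2}{\|\nabla f(x)\|^2}\nabla f(x).\tag{3.1}$$

This is the geodesic flow on the level sets of $f$. It is complete because they are compact. By (2.10), the pairs $Z_k=(x_k,q_k)$ follow it with local error $O(h_k^2)$. Define

$$\Phi(x,q)=\log\big(\|\nabla f(x)\|^2\,\nabla^2f(x)[q]^2\big),\qquad G(x,q)=\frac{\nabla^3f(x)[q]^3}{\nabla^2f(x)[q]^2}.$$

For quadratic $f$, the function $e^\Phi$ is the classical Joachimsthal integral of geodesics on an ellipsoid.

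**Lemma 3.** *Under Assumption 1, $\Phi'=G$ along the flow (3.1).*

*Proof.* Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The derivative of $\log\|g\|^2$ is $2g^THq/\|g\|^2$. By (3.1), the derivative of $\log(q^THq)$ is $G-2g^THq/\|g\|^2$. $\square$

**Lemma 4.** *Under Assumption 1, $G$ vanishes identically on $M$ if and only if $f$ is ellipsoidal.*

*Proof.* If $f$ is ellipsoidal and $(x,q)\in M$, then $q^TA(x-x^*)=0$. Thus $f(x+uq)$ is even in $u$, and $G(x,q)=0$.

Conversely, let $G\equiv0$, and first take $n=2$. The curvature of a level curve is $\kappa=\nabla^2f[q]^2/\|\nabla f\|>0$. By Lemma 3, $\|\nabla f\|^3\kappa=e^\Phi$ has a constant value $J(c)$ on the curve $f=c$. As $c$ increases, this curve moves outward with normal velocity

$$\|\nabla f\|^{-1}=J(c)^{-1/3}\kappa^{1/3}.$$

Fix $c_0>f(x^*)$. For $c>c_0$, use the time variable $\tau=-\int_{c_0}^cJ(u)^{-1/3}du$. In this time, the curves move inward with velocity $\kappa^{1/3}$.

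We check that $\tau\to-\infty$ as $c\to\infty$. Let $\mathcal A$ be the enclosed area and $\ell$ the length. All these curves enclose a fixed disk, of radius $r$ say, so convexity gives $r\ell\le2\mathcal A$. By Hölder's inequality,

$$\Big|\frac{d\mathcal A}{d\tau}\Big|=\oint\kappa^{1/3}dl\le(2\pi)^{1/3}\ell^{2/3}\le C\mathcal A^{2/3}.$$

Thus $\mathcal A^{1/3}$ is Lipschitz in $\tau$. Since $\mathcal A\to\infty$, we get $\tau\to-\infty$. Theorem 1 applies, and as $c_0$ is arbitrary, $f$ is ellipsoidal.

For general $n$, take $x^*=0$. The restriction of $f$ to any plane through the origin satisfies the same hypotheses, and so is ellipsoidal. The gauge of the convex set $\{f\le f(0)+1\}$ is therefore a Euclidean norm on each such plane. It satisfies the parallelogram law, and hence equals $(x^TAx)^{1/2}$ for a positive definite $A$. Any two points with the same gauge lie in a plane through the origin, so they have the same function value. $\square$

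We first give the positive results. The proof adapts the argument of Dai and Yuan [7, 8]. Part (a) is essentially known from that work and [18], and is included for comparison.

**Theorem 3.** *Under Assumption 1, a run converges in each of the following cases:*

(a) *$t=0$, or the truncated form is used;*

(b) *$(1-\theta_k)/\|s_k\|\to\infty$;*

(c) *$f$ is ellipsoidal.*

*Proof.* Suppose that $\inf\|g_k\|>0$. The iterates lie in a compact convex set, so (2.2) and (2.3) give

$$h_k\asymp a_k,\qquad\sum_ka_k^2<\infty.\tag{3.2}$$

As in Lemma 2, $\nu_k=O(h_k)$ and $z_k=O(h_k)$. Hence, for large $k$,

$$m_k+\nu_k>0,\qquad\chi_k\ge-Ch_k,\qquad1-\chi_k\ge(1-\theta_k)/2.$$

If $\chi_k\le0$, then $\chi_k=O(h_k)$ and $D_k\ge1-\sigma-O(h_k)$, so $|R_k|\le1$ for large $k$. If $\chi_k>0$, then

$$R_k^{-1}=1+\frac{(1-\chi_k)m_k+\nu_k}{\chi_k}\ge1+\nu_k,\tag{3.3}$$

because $(1-\chi_k)(m_k+\nu_k)\ge0$.

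In cases (a) and (b), the numerator in (3.3) is eventually nonnegative, so $0<R_k\le1$. In case (c), we have $p_k=q_k+O(h_k)$, and Lemma 4 and (2.4) give $\nu_k=O(h_k^2)$. In all cases, therefore, $R_k^2\le1+Ch_k^2$ for large $k$. By (2.7),

$$a_{k+1}^{-2}\le(1+Ch_k^2)a_k^{-2}+C.$$

Since $\sum h_k^2<\infty$, we obtain $a_k^{-2}=O(k)$. This contradicts (3.2). $\square$

We can now show that case (c) cannot be extended to any other function.

**Theorem 4.** *Suppose that Assumption 1 holds, and fix $t>0$, $0<\delta<1/2$ and $\delta<\sigma<1$. Every run of the untruncated method (2.1), with arbitrary initial descent direction, converges if and only if $f$ is ellipsoidal. If $f$ is not ellipsoidal, there is a run with $\theta_k=1$, valid for every choice of $\lambda_k$, such that*

$$g_k^Td_k\le-\tfrac13\|g_k\|^2\quad\text{for all }k,\qquad\inf_k\|g_k\|>0.$$

*Proof.* By Theorem 3, only the last assertion remains. We choose steplengths that reduce $a_k$ wherever $G\ne0$, up to a bounded factor. We then find a run that follows forever a geodesic on which $G^2$ has positive mean.

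*Step 1: the steplengths.* By Lemma 4, there is $c_0>f(x^*)$ such that $G\not\equiv0$ on $M_0=M\cap\{f=c_0\}$. Fix $0<\rho<c_0-f(x^*)$, and let $N$ be the compact set $M\cap\{|f-c_0|\le\rho\}$. Choose $b>0$ with

$$b|G|\le\tfrac12\min\{\sigma,1-2\delta\}\quad\text{on }N.$$

A pair $Z_0=(x_0,q_0)\in N$ and a small number $a_0>0$ determine $p_0$. We scale $d_0$ so that $g_0^Td_0=-\|g_0\|^2$. As long as $Z_k\in N$, take $\theta_k=1$ and choose the step for which

$$m_k=1-bG(Z_k).\tag{3.4}$$

By uniform convexity, this step exists, is unique, depends continuously on the data, and has $h_k\le2a_k/\mu$.

While $a_k$ is below a fixed small threshold, Lemma 2 applies with $\Delta=0$. Also,

$$f_k-f_{k+1}=a_kh_k\big(1-m_k/2+O(h_k)\big)\ge\delta a_kh_k.$$

Thus these steps satisfy (1.2), and the sum of their squared lengths is bounded independently of $Z_0$ and $a_0$. By (2.3), (2.4), (2.9), (2.10) and Lemma 3,

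$$\begin{aligned}\log\frac{a_{k+1}}{a_k}&=\frac t6m_kG(Z_k)h_k+O(h_k^2)\\&=\frac t6\big(\Phi(Z_{k+1})-\Phi(Z_k)\big)-\frac{tb}6G(Z_k)^2h_k+O(h_k^2).\end{aligned}\tag{3.5}$$

Summation gives

$$a_k\le Ca_0\exp\Big(-\frac{tb}6\sum_{i<k}G(Z_i)^2h_i\Big).\tag{3.6}$$

For small $a_0$, induction shows that the threshold is never reached. So the process continues, with (1.2), (2.8) and (3.6), unless it leaves $N$.

Put $l_k=\sum_{i<k}h_i$. By (3.5), $a_k\ge a_0e^{-Cl_k}$, so a bounded interval contains only finitely many $l_k$. Define $Z(l)$ by interpolating the values $Z(l_k)=Z_k$ linearly and projecting to the nearest point of $M$.

*Step 2: a reference geodesic.* The geodesic flow preserves the Liouville measure on $M_0$, and $G^2$ has positive integral for this measure. By Birkhoff's ergodic theorem, the time average of $G^2$ is positive on a set of positive measure. Choose $Z^*$ in this set for which Theorem 2 holds, with $T=\Psi^1$ on $M$. For some $\gamma>0$,

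$$\frac{tb}6\int_0^LG(\Psi^lZ^*)^2dl\ge2\gamma L-C\qquad(L\ge0).\tag{3.7}$$

For a small $r>0$, set

$$c=\tfrac12\min\{\gamma,\mu_0\},\qquad r_j=re^{-cj},\qquad a_0=r^2.$$

Below, constants are independent of $r$ and $j$. When $Z(j)$ is close to $\Psi^jZ^*$, let $\xi_j$ be its coordinate in the exponential chart of $M$ at $\Psi^jZ^*$. The initial state is specified by $\xi_0$, which ranges over the closed ball $\mathcal B$ of radius $r$.

*Step 3: the error over a unit length.* Suppose that $\xi_0,\dots,\xi_j$ are defined and

$$\|\xi_i\|<3r_i\qquad(0\le i\le j).\tag{3.8}$$

By (3.6), $f$ decreases by $O(a_0)$ per unit length. Hence the process stays in the interior of $N$ up to length $j+2$. Let $\bar h_i$ be the largest $h_k$ for which $[l_k,l_{k+1}]$ meets $[i,i+1]$. The flow is Lipschitz on $N$ for bounded times. Summing the local errors in (2.10) therefore gives

$$\|Z(l)-\Psi^{l-i}Z(i)\|\le C\bar h_i\qquad(i\le l\le i+1,\ \ i\le j).\tag{3.9}$$

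In particular, $\|Z(l)-\Psi^lZ^*\|\le Cr$ for $l\le j+1$. By (3.7), whenever $l_k\le j+1$,

$$\frac{tb}6\sum_{i<k}G(Z_i)^2h_i\ge(2\gamma-Cr)l_k-C.$$

For small $r$, (3.6) now yields $\bar h_j\le Cr^2e^{-\gamma j}\le Cr_j^2$. Thus $\xi_{j+1}$ is defined, and (3.9) and Taylor's theorem give

$$\|\xi_{j+1}-A_{j+1,j}\xi_j\|\le Cr_j^2.\tag{3.10}$$

By induction, (3.8) defines a relatively open subset $U_j$ of $\mathcal B$, on which $\xi_{j+1}$ is continuous.

*Step 4: the initial state.* We use a form of the Lyapunov–Perron method. Let $\zeta:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$E_j(\xi_0)=(\xi_{j+1}-A_{j+1,j}\xi_j)\prod_{i=0}^j\zeta(\|\xi_i\|/r_i)\quad\text{on }U_j,$$

and $E_j=0$ elsewhere. At a point outside $U_j$, the first index $i$ violating (3.8) has $\|\xi_i\|>2r_i$ on a neighborhood, so $E_j$ vanishes there. Hence $E_j$ is continuous on $\mathcal B$, and $\|E_j\|\le Cr_j^2$ by (3.10). Put

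$$\tilde\xi_j=\sum_{i<j}A_{j,i+1}\Pi_{i+1}^-E_i-\sum_{i\ge j}A_{j,i+1}\Pi_{i+1}^+E_i.$$

By Theorem 2 with $\varepsilon=c/2$, the series converges uniformly on $\mathcal B$, and for small $r$,

$$\|\tilde\xi_j\|\le Cr^2\Big(\sum_{i<j}e^{-3ci/2-2c(j-i)}+\sum_{i\ge j}e^{-3ci/2}\Big)\le Cr^2e^{-3cj/2}\le r_j.$$

Moreover, $\tilde\xi_{j+1}=A_{j+1,j}\tilde\xi_j+E_j$.

By Brouwer's theorem, the continuous map $\xi_0\mapsto\tilde\xi_0$ of $\mathcal B$ into itself has a fixed point. Start the process there. If $\xi_i=\tilde\xi_i$ for $i\le j$, then all the cutoff factors in $E_j$ equal one, and so $\xi_{j+1}=\tilde\xi_{j+1}$. Thus (3.8) holds for every $j$. The process never leaves $N$, where the gradient is bounded away from zero. $\square$

For example, Theorem 4 gives a failing run on $f(x)=\|x\|^2+(x^1)^4$, where $x^1$ is the first coordinate. It also gives one on every function satisfying Assumption 1 that is not symmetric about its minimizer.

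## 4 An Example with the Steepest Descent Start

Here, we show that failure can occur when both the initial direction and the line search are fixed in advance. In the MATLAB experiments of [3], the trial steplength for $k\ge1$ is $\|s_{k-1}\|/\|d_k\|$. We keep this choice and idealize the rest of the search as exact minimization.

**Rule (L).** The first line search is exact. For $k\ge1$, the step with $h_k=h_{k-1}$ is taken if it satisfies (1.2). Otherwise the line search is exact.

Let $n=2$, $t>0$, $Q(x)=\|x\|^2/2$ and $\sigma_0=\min\{\sigma,1-2\delta\}/4$. Fix $\varepsilon>0$ with $\varepsilon\le\sigma_0/10$ and $t\varepsilon\le1/10$.

Suppose that $\|\nabla^2f-I\|\le\varepsilon$ along a step. If $|a_k/h_k-1|\le\sigma_0$, then $|m_k-1|\le2\sigma_0$ and $f_k-f_{k+1}\ge(1/2-\sigma_0)a_kh_k$. Hence

$$|a_k/h_k-1|\le\sigma_0\quad\Longrightarrow\quad\text{the step satisfies (1.2)}.\tag{4.1}$$

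This includes exact steps, for which $a_k/h_k=H_k$. Also, (2.3) and (2.4) give $|\nu_k|\le m_k/10$. So, by (2.5), every strong Wolfe step with $\theta_k=1$ and $g_{k+1}\ne0$ satisfies (2.8) strictly.

Write $u\wedge v=\det(u,v)$ and $\tau_k=g_k\wedge v_k$. Then $\tau_k>0$ means counterclockwise motion. From $g_k^Tv_k=-1$ and (2.6),

$$a_k=\frac{\|g_k\|}{\sqrt{1+\tau_k^2}},\qquad\tau_{k+1}=R_k(\tau_k+y_k\wedge v_k),\tag{4.2}$$

where $R_k=1/(1+\nu_k)$ if $\theta_k=1$.

We first make $\tau_k$ large. The starting observation, that the angle between $d_k$ and $g_k$ stays constant on $Q$, goes back to Powell's study of the Fletcher–Reeves method [15]. We use local corrections of $Q$ of the same form as in [14].

**Lemma 5.** *For every $\tau^*>0$, there are a point $x_0$ and a smooth function $\psi$, compactly supported in $\mathbb R^2\setminus\{0\}$ and with $\|\nabla^2\psi\|\le\varepsilon/2$, having the following property. On $Q+\psi$, the method with $d_0=-g_0$, $\theta_k=1$ and Rule (L) generates a run with $x_k\to0$, and $\tau_k$ is eventually a constant not less than $\tau^*$.*

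*Proof.* Fix a smooth function $\zeta_0$ supported in the open unit disk and equal to one near the origin. A *bump* with center $\bar x$, radius $R$ and slope $e$ is the function

$$e^T(x-\bar x)\,\zeta_0\big((x-\bar x)/R\big).$$

Its Hessian is $O(\|e\|/R)$.

Once the iterates enter a disk about the origin on which $f=Q$, they stay there. Then $\eta_k=0$ and $y_k=s_k$, so

$$\tau_{k+1}=\tau_k,\qquad\|x_{k+1}\|^2=\|x_k\|^2\Big(1-\frac{m_k(2-m_k)}{1+\tau_k^2}\Big).\tag{4.3}$$

Since $1-\sigma^2\le m_k(2-m_k)\le1$, a positive value of $\tau_k$ gives an infinite sequence tending to zero.

Start with $x_0=(1,0)^T$ and one bump centered there, of radius $1/2$ and slope $(0,-b_0)^T$, with $b_0>0$ small. The point $x_1$ is the point of the search line nearest to the origin. By (4.2), $\tau_1=R_0b_0/\|g_0\|^2>0$. Thus we have a run with a positive final value $\tau$.

It suffices to show that, while $\tau<\tau^*$, one more bump multiplies $\tau$ by a fixed factor greater than one. Since $h_k\to0$, infinitely many trial steps are rejected. Choose a late iteration $k$ at which this happens, and put $r=\|x_{k+1}\|$. Add a bump with center $x_{k+1}$, radius $cr$ and slope $e=bx_{k+1}$. We choose first $c$ and then $b$ small, depending only on $\tau^*,t,\delta,\sigma,\varepsilon$. In particular, the Hessian bound is preserved. Let $\mathcal D$ be the disk of the new bump.

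The earlier iterations are unchanged, for the following reasons.

* For large $k$, $\mathcal D$ misses the old bumps, and the finitely many iterates and trial points preceding the regime (4.3). None of these points is the origin, since a trial step to the origin would have been accepted.
* In the regime (4.3), the search line of an iteration $j<k$ is at distance at least $r\|x_{k-1}\|/\|x_k\|$ from the origin. By (4.3), this exceeds $(1+c)r$ for small $c$.
* By (4.1), the rejected trial point of iteration $k$ is at distance at least $\sigma_0a_k/2>cr$ from $x_{k+1}$.
* Since $e^Td_k=0$, the point $x_{k+1}$ is still the exact minimizer on its line.

Now $\nu_k=0$, so $\tau_{k+1}=(1+b)\tau$ and $a_{k+1}^2\ge r^2/(1+\tau^{*2})$. The next step lowers the function by at least $\delta(1-\sigma)a_{k+1}^2/2$. On $\mathcal D$, convexity gives $f\ge f_{k+1}-2cr^2$. For small $c$, all later iterates therefore avoid $\mathcal D$, and their values and gradients are those of $Q$. Consequently,

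$$y_{k+1}\wedge v_{k+1}=-e\wedge v_{k+1}=-b\tau,\qquad\nu_{k+1}=te^Tv_{k+1}=-\frac{tb}{1+b}.$$

By (4.2), the new final value is $\tau_{k+2}=\tau/\big(1-tb/(1+b)\big)$. $\square$

Next, we construct a function whose level curves are ellipses with turning axes.

**Lemma 6.** *There is $F\in C^\infty(\mathbb R^2)$, equal to $Q$ near the origin and outside the unit disk, with $\|\nabla^2F-I\|\le\varepsilon/2$, such that*

$$\frac t6\nabla^3F(x)[q(x)]^3=\nabla W(x)^Tq(x)-\Gamma(F(x))\qquad(x\ne0).\tag{4.4}$$

*Here $q(x)$ is the counterclockwise unit tangent to the level curve of $F$. The function $W$ is smooth with $|W|\le\sigma_0/10$, and $\Gamma$ is continuous, nonnegative, and positive on $(1/8,1/2)$.*

*Proof.* Let $\omega\in C^\infty(\mathbb R)$ be positive on $(1/8,1/2)$ and zero elsewhere. Put

$$w(c)=(\cos c,\sin c)^T,\qquad A(c)=I+b\,\omega(c)w(c)w(c)^T,$$

and define $F(x)$ as the solution $c$ of $x^TA(c)x=2c$. For $\|x\|\ge1$, the only solution is $Q(x)$. For small $b>0$, the implicit function theorem shows that $F$ is well defined and smooth. It equals $Q$ near the origin, and $F-Q\to0$ in $C^3$ as $b\to0$.

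Fix $c>0$. Near the ellipse $F=c$, the defining equation gives

$$F(x)-c=P(x)\big(x^TA(c)x/2-c\big),$$

where $P$ is smooth and equals $(1-x^TA'(c)x/2)^{-1}$ on the ellipse. Differentiating three times along a tangent line, we get

$$\nabla^3F[q]^3=3S\,\nabla P^Tq,\qquad S=q^TA(c)q.$$

In the basis $w(c),w'(c)$, parametrize the ellipse by

$$(x^1,x^2)=\sqrt{2c}\,\big((1+b\omega)^{-1/2}\cos u,\ \sin u\big).$$

Then

$$S(u)=\Big(1-\frac{b\omega}{1+b\omega}\sin^2u\Big)^{-1},\qquad P(u)=\Big(1-\frac{b\omega'}2(x^1)^2-b\omega x^1x^2\Big)^{-1}.$$

Since $S$ is even, integration by parts gives

$$\oint\nabla^3F[q]^3dl=-\frac32\int_{-\pi}^{\pi}\big(P(u)-P(-u)\big)S'(u)\,du.$$

If $\omega(c)>0$, both factors in the integrand have the sign of $\sin2u$, so the left side is negative. If $\omega(c)=0$, it is zero.

Let $-\Gamma(c)$ be the mean of $(t/6)\nabla^3F[q]^3$ on the ellipse. Define $W$ by integrating $(t/6)\nabla^3F[q]^3+\Gamma(c)$ along the ellipse, starting from a fixed ray. The integrand has mean zero, so $W$ is single valued and smooth. It tends uniformly to zero with $b$. $\square$

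Let $B_4$ be the closed disk of radius $4$ about the origin.

**Lemma 7.** *The following holds for all sufficiently small $\Delta>0$. Let $f\in C^3(\mathbb R^2)$ be convex, with $\|f-F\|_{C^3(B_4)}\le\Delta$. Suppose that at some iteration $K\ge1$,*

$$3/2<\|x_K\|<5/2,\qquad\tau_K>0,\qquad0<a_K<\Delta.\tag{4.5}$$

*If Rule (L) is used and $1-\theta_k\le\Delta h_k$ for $k\ge K$, then all later iterations are defined and satisfy (1.2), (2.8) and $f_k\ge1/4$.*

*Proof.* All constants below are independent of $f$ and $\Delta$. By convexity, the iterates stay in the disk of radius $3$. Fix a small $\bar a$ for which Lemma 2 applies there whenever $f_k\ge1/4$. Suppose that there is a first index $k_1>K$ with $a_{k_1}>\bar a$ or $f_{k_1}<1/4$.

For $K\le k<k_1$, we have $|\tau_k|\ge1/(C\bar a)$ and $y_k\wedge v_k=O(1)$. By (4.2), $\tau_k$ stays positive. Hence $p_k=q(x_k)+O(h_k+\Delta)$. Equations (2.4), (2.9) and (4.4) give

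$$\frac{a_{k+1}-a_k}{h_k}-\big(W(x_{k+1})-W(x_k)\big)\le-\Gamma(F(x_k))h_k+Ch_k(h_k+\Delta).\tag{4.6}$$

Divide these iterations into *stages*, starting a new stage whenever a trial step is rejected. The step length is constant in each stage. Since $h_k\asymp a_k\asymp a_{k+1}$, it grows by at most a fixed factor $C_0\ge1$ between stages.

Consider a stage $i,\dots,j-1$, other than the first or last, with step length $h$. Its first step is exact, so $|a_i/h-1|\le\varepsilon$. By (4.1), $|a_j/h-1|>\sigma_0$. If $a_j/h<1-\sigma_0$, then $h_j\le(1-\sigma_0/2)h$, and we call the stage *contracting*. Otherwise, summing (4.6) gives

$$\sum_{k=i}^{j-1}\big(Ch(h+\Delta)-\Gamma(F(x_k))h\big)\ge\sigma_0/2.\tag{4.7}$$

A noncontracting stage with $h\ge\Delta$ thus contributes a fixed positive amount to $\sum h_k^2$. This sum is bounded by (2.2), so the number of such stages is at most a constant $N_0$. A stage with $h<\Delta$ is followed by one with step length at most $C_0\Delta$. Since $h_K=O(\Delta)$, we conclude that

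$$h_k\le C_0^{N_0+1}\max\{h_K,\Delta\}=O(\Delta)\qquad(K\le k<k_1).$$

For small $\Delta$, this gives $a_{k_1}<\bar a$. Therefore $f_{k_1}<1/4$.

Now consider the consecutive indices $k<k_1$ with $f_k\le3/8$. For these, $\Gamma(F(x_k))\ge\Gamma_0>0$, so the right side of (4.6) is at most $-\Gamma_0h_k/2$. The quantities $a_k/h_k$ and $W$ are bounded. Summing (4.6) therefore shows that the part of any stage within these indices has bounded total length. Moreover, (4.7) is impossible for a stage lying within them. So, apart from the first such part, the step lengths of successive parts decrease geometrically.

It follows that $\sum h_k^2=O(\Delta)$ over these indices. By convexity, $f_k-f_{k+1}\le a_kh_k=O(h_k^2)$. Hence the decrease from the last value above $3/8$ to $f_{k_1}$ is $O(\Delta)$. For small $\Delta$ it is less than $1/8$, a contradiction. $\square$

**Theorem 5.** *Fix $t>0$, $0<\delta<1/2$, $\delta<\sigma<1$, $\varepsilon>0$ and $\varpi>0$. There are $\hat f\in C^\infty(\mathbb R^2)$ with $\|\nabla^2\hat f-I\|\le\varepsilon$, a point $\hat x_0$, a closed disk $B$ and $\Delta_0>0$ with the following property. Let $f\in C^3(\mathbb R^2)$ be convex, and suppose that*

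$$\|f-\hat f\|_{C^3(B)}<\Delta_0,\qquad\|x_0-\hat x_0\|<\Delta_0.$$

*For all $\lambda_k,\theta_k\in[0,1]$ with $1-\theta_k\le\varpi\|s_k\|$, the untruncated method (2.1) with $d_0=-g_0$ and Rule (L) generates a run satisfying (2.8) and $\inf_k\|g_k\|>0$.*

*Proof.* We may reduce $\varepsilon$ as required above. Note that replacing $f$ by $c^2f(\cdot/c)$ and $x_0$ by $cx_0$ multiplies all iterates and trial points by $c$, for the same $\theta_k$ and $\lambda_k$.

Take $F$ and $\Delta$ from Lemmas 6 and 7, and apply Lemma 5 with $\tau^*>\max\{1,2/\Delta\}$. Choose $K$ large and rescale so that $\|x_K\|=2$. Then $\psi=0$ on $B_4$, and (4.5) holds. All earlier iterates and trial points lie outside the closed unit disk. This is clear for the finitely many points preceding the final regime (4.3), once $K$ is large. The others lie on lines at distance at least $2\tau_K/\sqrt{1+\tau_K^2}>1$ from the origin. Thus $\hat f=F+\psi$ produces the same first $K$ iterations, and $\|\nabla^2\hat f-I\|\le\varepsilon/2$.

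Rejection of a trial step persists under small perturbations. So does acceptance, unless equality holds in (1.2). If such equalities occur, take the last iteration $j<K$ with one. Add a small smooth function, supported near $x_{j+1}$, that lowers $\hat f(x_{j+1})$ and, if necessary, moves $m_j$ toward $1$. If it is small enough, the earlier iterations are unchanged, and the later decisions before $K$ remain strict. After finitely many such changes, all decisions are strict. We can keep (4.5), $\|\hat f-F\|_{C^3(B_4)}<\Delta$ and $\|\nabla^2\hat f-I\|<\varepsilon$.

Let $B$ be a disk about the origin whose interior contains $B_4$ and all the points used so far. The first $K$ iterations now depend continuously on $f$, $x_0$ and $\theta_0,\dots,\theta_{K-1}$, uniformly in the $\lambda_k$. Hence, for some $\Delta_1\in(0,\Delta)$, conditions (1.2), (2.8) and (4.5) persist for all nearby problems, provided that $1-\theta_k\le\Delta_1h_k$. Lemma 7 then gives a run with $\inf\|g_k\|>0$. Finally, rescaling by a factor $c\le\Delta_1/\varpi$ gives the stated range of $\theta_k$. $\square$

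Theorem 5 shows that case (b) of Theorem 3 is sharp. No condition $1-\theta_k\ge\varpi\|s_k\|$, with $\varpi$ independent of $f$, can replace it.

The functions in Theorem 5 include uniformly convex polynomials. To see this, let $R$ be the radius of $B$, approximate $\hat f$ in $C^3$ by a polynomial on the disk of radius $R+2$, and add $(\|x\|/(R+1))^{2j}$. The added term is convex and tends to zero in $C^3(B)$. For large $j$, its Hessian dominates that of the approximating polynomial outside the larger disk.

## 5 Conclusions

On smooth uniformly convex functions, the convergence theorem of [3] for arbitrary hybridization parameters holds without (1.3), and it extends to the truncated secant update. For the untruncated update, with arbitrary initial descent directions, it extends exactly to the nonlinear scalings of quadratics. This is true in every dimension $n\ge2$ and for every positive weight of the correction. In the plane, failure also occurs from the steepest descent start on an open set of well conditioned problems, under Rule (L) and for every choice of $\lambda_k$.

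These results concern guarantees, and do not measure how often failure occurs in computation. In our runs the angle between $d_k$ and $-g_k$ tends to $\pi/2$, so an angle-based restart, such as the safeguard used in the experiments of [3], would eventually interrupt them. We have not characterized the functions on which failure can occur with $d_0=-g_0$.
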